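# Impact of Propagation Delay on Multi-hop Wireless Throughput: The Price of Scheduling Interference Away

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How much of the throughput lost to interference can an ideal scheduler recover, given that signals travel at finite speed? We study this question in the protocol model, with nodes in the plane, delays exactly proportional to distance, and a scheduler that knows every position. The relevant resource is the *resolution* $B$: the time a signal needs to cross the network, divided by the shortest permitted packet duration.

Consider $n$ random nodes with permutation traffic, about $k\ge C\log n$ neighbors each, and a fixed guard zone. We prove that a constant fraction of the *interference-free* throughput is achievable with $\log B=O(k^2)$. We also prove that every routing and schedule achieving a constant fraction needs $\log B=\Omega(k^2)$. For $k=\Theta(n)$, this gives constant throughput per node. With unlimited resolution, for almost every placement and every workload, the optimum is within a factor of 3 of a linear program that ignores interference.

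Far coarser timing is useful when positions can be selected. A designed placement achieves constant throughput per node with $B=n^{O(\log\log n)}$. A single collision domain with a node in every cell of a $B\times B$ grid carries evenly spread traffic of total rate $\Omega(B^{1/2-\epsilon})$, where the conflict graph allows only 1.

**Categories and Subject Descriptors:** C.2.1 [Computer-Communication Networks]: Wireless communication

**General Terms:** Theory, Performance

**Keywords:** Multi-hop, Interference, Propagation delay, Scheduling

## 1. INTRODUCTION

Two results have shaped our understanding of interference in multi-hop networks. Gupta and Kumar [6] showed that $n$ nodes exchanging long-distance traffic obtain only $O(1/\sqrt n)$ throughput each. Jain, Padhye, Padmanabhan and Qiu [9] characterized the optimum for any specified network: a vector of link usages can be scheduled exactly when it belongs to the independent set polytope of the conflict graph. They grant the scheduler complete knowledge and arbitrarily fine control over time, so that their optimum can serve as a best case for all protocols.

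Both results treat propagation as instantaneous. For a scheduler with arbitrarily fine control, this assumption matters. Packets collide when they *arrive* together, and two packets that arrive together at one node may arrive separately at another. The scheduler can therefore try to make all unwanted signals reach a node while that node is not listening.

This possibility is known for special geometries and for delays drawn independently for each pair of nodes [1, 2, 5]. A planar network is more constrained, since its $\binom n2$ delays are determined by $2n$ coordinates. We ask what timing can achieve in such a network, and how short the packets must be. The nodes remain simple throughout: they store and forward packets, and a collision destroys a packet.

We first show that, for almost every placement, fine enough timing removes interference up to a factor of 3. The clique, odd hole and odd anti-hole constraints of [9] cease to be upper bounds. What remains is that each radio does one thing at a time.

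Our main result determines the cost in a random network with a fixed guard zone. If a node has about $k\ge C\log n$ neighbors, the resolution needed for a constant fraction of the interference-free throughput is $\exp(\Theta(k^2))$. The converse covers every choice of relays, routes and transmission times. When all nodes are within range of one another, the result says that constant per-node throughput is possible in the protocol model, at resolution $\exp(\Theta(n^2))$.

This cost is not inherent in planar geometry. We give a placement for which quasi-polynomial resolution suffices. We also show that a sufficiently dense collision domain gains a factor polynomial in $B$ on evenly spread traffic, because it contains many small sets of nodes in favorable positions.

Section 2 reviews earlier work. Section 3 defines the model and gives the general bounds. Section 4 applies them to several kinds of network and discusses limitations, and Section 5 lists open questions. Proofs appear in the appendices.

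## 2. RELATED WORK

In [9], Jain *et al.* combine a multi-commodity flow program with a conflict graph. They show that the optimum is NP-hard to approximate for general conflict graphs. We retain their flow program and their receiver-based protocol model, and add propagation delay. Their results, and those of [6], are unaffected in the zero-delay model for which they are stated.

Cadambe and Jafar [1] observed that if desired signals have odd delays and interfering signals have even delays, every user can occupy half of the time. They also pointed out that short symbols can produce this pattern from random delays. The schedule in our Theorem 1 is theirs. Our contribution there is to show that Euclidean distances admit it, simultaneously for all matchings, at resolution $\exp(O(n^2))$.

Grokop, Tse and Yates [5] give the closest earlier result. They study $n$ single-hop pairs through a time-indexed interference graph. For independent random delays they obtain total throughput linear in $n$, using bandwidth exponential in roughly $n^2\log n$. They also prove that the bandwidth must grow with $n$, but an exponential gap separates their two bounds. We close the corresponding gap for collision-free scheduling, with geometric delays and arbitrary relaying. Unlike theirs, our converse does not apply to general coding schemes.

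Mathar and Zivkovic [11] realize exact delay alignment for $n$ pairs in $n-1$ dimensions. Chitre, Motani and Shahabudeen [2], motivated by underwater acoustics, prove that $n$ nodes carry at most $n/2$ and give geometries that attain this bound. For integer delays, Yang, Ma and Liu [17] characterize the rate region through cycles of a scheduling graph. Liu, Yang and Li [10] treat scheduling and multiflow jointly in that setting.

Özgür, Lévêque and Tse [14] and Niesen [13] exceed the Gupta–Kumar throughput by cooperation or alignment at the physical layer. Their receivers make use of overlapping signals, whereas ours discard them.

Our construction for dense networks borrows from the minimal distance problem for points and lines, studied by Cohen, Pohoata and Zakharov [3]. We recall the use of square-difference-free sets for such problems from Hunter, Pohoata, Verstraëte and Zhang [8], and the use of trace-zero algebraic integers from Pohoata [15]. We claim no credit for that arithmetic device, and we prove the version we need. Our digit construction for designed placements is in the spirit of Sárközy's work on distances near integers [16].

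In summary, delay was known to permit alignment. To our knowledge, matching bounds on the required resolution were not known, nor were polynomial gains for long-distance traffic at polynomial resolution.

## 3. BOUNDS ON OPTIMAL THROUGHPUT WITH DELAY

We set up the model, and then give a lower bound and an upper bound on throughput.

### 3.1 Background and Terminology

There are $n$ nodes at positions $x_1,\dots,x_n$ in the unit square, and $d_{pq}=|x_p-x_q|$. Signals travel at unit speed. Certain ordered pairs $(p,q)$ are *links*. Each link has an interference radius $R'_{pq}\ge d_{pq}$, measured from its sender. The network has *guard zone* $\Delta$ if $R'_{pq}\ge(1+\Delta)d_{pq}$ for every link. It is a *single collision domain* if every radius is at least $\sqrt2$.

**Protocol Model with Delay:** A *packet* $(p,q,I)$ is a transmission on link $(p,q)$ during a half-open time interval $I$. A collection of packets is a *schedule* if every ordered pair of distinct packets $(p,q,I)$ and $(p',q',I')$ with $d_{p'q}\le R'_{p'q'}$ satisfies

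$$(I+d_{pq})\cap(I'+d_{p'q})=\emptyset. \tag{1}$$

Omitting the two shifts in (1) gives the protocol model of [9]. A schedule has *resolution* $B\ge1$ if each packet lasts at least $1/B$. By splitting packets, we may also assume that each lasts at most $2/B$.

The *usage* $U_{pq}$ of a link in a periodic schedule is the fraction of time for which it transmits. A usage vector is *$B$-schedulable* if it is a limit of usage vectors of periodic schedules with resolution $B$. These vectors form a convex set that is closed under decreasing coordinates. Indeed, we can run each of several schedules for a long time and pause between them until the signals clear.

A workload is *feasible* if it has a multi-commodity flow whose load on each link is at most the link's capacity times its usage. Multipath routing is allowed. Capacities equal 1 unless stated otherwise. The *transport* of a usage vector is $\sum U_{pq}d_{pq}$. By the triangle inequality, the transport is at least the sum, over all connections, of rate times source–destination distance.

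Condition (1) implies that a node sends or receives at most one packet at a time. Every schedulable vector therefore obeys the *half-duplex constraints*

$$\sum_q (U_{pq}+U_{qp})\le1\qquad\text{for every node }p. \tag{2}$$

The optimum of the flow program subject only to (2) is the *interference-free throughput*. It is the value of a linear program of polynomial size.

We write $c$ and $C$ for positive constants. "With high probability" means with probability tending to 1 as $n\to\infty$.

### 3.2 Lower Bound

Start from any placement and perturb each node slightly.

**Theorem 1.** *Let $0<\epsilon\le1/2$ and $0<\sigma,\delta\le1$. Place the nodes independently, each uniformly in its own prescribed axis-parallel square of side $\sigma$ inside the unit square. Put $B=2^{C(\epsilon)n^2}(\sigma\delta)^{-16}$. With probability at least $1-\delta$, the following hold for every choice of links and interference radii.*

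*(a) If $U\ge0$ satisfies (2), then $(1-\epsilon)U/3$ is $B$-schedulable.*

*(b) If, in addition, the link graph is bipartite and $U_{pq}=U_{qp}$ for all $p,q$, then $(1-\epsilon)U$ is $B$-schedulable.*

*(c) Suppose that no two links share a node. If $0\le U\le1$ and $U_a+U_b\le1$ for each edge $ab$ of the conflict graph, then $(1-\epsilon)U$ is $B$-schedulable.*

Appendix A contains the proof. For any matching of the nodes, we find a period for which the matched distances are close to half a period and all other distances are close to zero, modulo the period.

Letting $\epsilon$ and $\delta$ tend to zero gives a statement about almost every placement at unlimited resolution. For arbitrary link capacities, the maximum total throughput and the max-min throughput are then within a factor of 3 of their interference-free values. The inequalities in (b) and (c) are also necessary, so those parts become exact characterizations. In particular, for node-disjoint links the independent set polytope is replaced by its edge relaxation.

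In parts (a) and (b), no foreign signal is present during a reception. These parts therefore hold under the physical (signal-to-noise) model as well.

### 3.3 Upper Bound

The resolution in Theorem 1 is enormous, and one might suspect the simple schedule. A better scheduler could use many periods at once and choose its relays to suit them. The next theorem shows that, for random placements, such freedom improves only the constant in the exponent.

**Theorem 2.** *For all $\rho,\Delta>0$ there is $c>0$ with the following property. Place $n$ nodes independently and uniformly in the unit square. With high probability, for every choice of links with guard zone $\Delta$ and every $B\le\exp(cn^2)$, each $B$-schedulable vector has transport at most $\rho n$.*

The proof, in Appendix B, has two parts. First, the matrix of propagation phases has small norm at *every* frequency between a large constant and $\exp(cn^2)$. Fine timing in this range therefore cannot remove a constant fraction of the collisions. Second, a density argument in space-time shows that coarse timing cannot remove them all.

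The theorem also holds under the physical model with equal powers, power-law path loss, a fixed threshold, and one packet at a time per node.

### 3.4 Summary

With unlimited resolution, interference costs at most a factor of 3 for almost every placement. For uniformly random placements with a guard zone, the resolution that we use to obtain linear transport is optimal up to the constant in the exponent.

## 4. RESULTS

Section 4.1 works through a small example. Sections 4.2, 4.3 and 4.4 treat random, designed and dense networks. Section 4.5 discusses limitations.

### 4.1 A Simple Topology

Put four nodes at the corners of the unit square, in a single collision domain. Let diagonally opposite nodes exchange traffic. The conflict graph is a clique, so it limits the total throughput to 1.

Now let all four nodes transmit during $[0,\sqrt2-1)$ modulo 1. The signals from a node's two side neighbors arrive while it is transmitting. The signal from the opposite corner arrives alone, during $[\sqrt2-1,2\sqrt2-2)$ modulo 1. The total throughput is $4(\sqrt2-1)\approx1.66$. With period $1/6$, the same construction gives $4(6\sqrt2-8)\approx1.94$. The interference-free value is 2.

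### 4.2 Random Multi-hop Networks

Place $n$ nodes independently and uniformly in the unit square. Join every pair within distance $r\le\sqrt2$ by links, and put $k=nr^2$. Assume that

$$(1+\Delta)d_{pq}\le R'_{pq}\le(1+\Delta)r$$

for a fixed $\Delta>0$. This covers both fixed ranges and power control. Node $p$ sends to node $\pi(p)$, where $\pi$ is a permutation without fixed points, chosen independently of the positions. Let $\lambda(B)$ be the largest common rate that is feasible at resolution $B$.

**Theorem 3.** *There are constants $c,C>0$, depending only on $\Delta$, such that for $k\ge C\log n$ the following hold with high probability.*

*(a) The interference-free common rate is at most $2r$.*

*(b) If $\log B\ge Ck^2$, then $\lambda(B)\ge cr$.*

*(c) For each fixed $\rho>0$ there is $c(\rho,\Delta)>0$ such that $\lambda(B)\le\rho r$ whenever $\log B\le c(\rho,\Delta)k^2$.*

Appendix C derives this from Theorems 1 and 2.

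With fixed radii $(1+\Delta)r$, only $O(1/r^2)$ links can be active together in the zero-delay model. The conflict graph therefore limits the common rate to $O(r/k)$, and timing gains a factor of order $k$. For constant $r$, every node obtains constant throughput.

If the range is adjustable, we may take $k$ proportional to $\sqrt{\log B}$. This gives per-node throughput $\Omega((\log B)^{1/4}/\sqrt n)$ whenever $C\log^2n\le\log B\le n^2$, for a suitable $C$.

### 4.3 Designed Placements

The converse depends on the positions being random.

**Theorem 4.** *For all sufficiently large $n$ there is a placement of $n$ senders and $n$ receivers in the unit square with the following property. In a single collision domain, $n$ node-disjoint links of length at least 1 can each have usage $1/4$ at resolution $n^{O(\log\log n)}$.*

The nodes lie on two parallel lines, with coordinates that encode nearly orthogonal sign vectors. Appendix D gives the details.

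### 4.4 Benefits of Density

Jain *et al.* observed that additional nodes can raise throughput by offering better routes. With delay, they also offer better timing. A dense network can activate a carefully positioned set of nodes, and then rotate this role among all its nodes.

**Theorem 5.** *Consider a single collision domain in the unit square, in which every ordered pair of nodes is a link.*

*(a) For every $\epsilon>0$ there is $c>0$ such that the following holds for every integer $B\ge1$. Suppose that each cell of the $B\times B$ grid contains a node. Then every workload in which each cell originates at most $cB^{-3/2-\epsilon}$, and terminates at most the same amount, is feasible at resolution $B$ with two-hop routes.*

*(b) For every placement and every $B\ge1$, each $B$-schedulable vector has transport $O(B)$.*

Appendix E proves both parts. The workloads in (a) have total rate up to $cB^{1/2-\epsilon}$, while the conflict graph allows a total of 1.

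For $n$ uniformly random nodes, take $B=\lfloor\sqrt{n/(C\log n)}\rfloor$. With high probability every cell holds $\Theta(\log n)$ nodes. Permutation traffic then obtains total throughput $\Omega(n^{1/4-\epsilon})$ with no power control. Thus a polynomial gain needs only polynomial resolution, although the full gain needs $\exp(\Theta(n^2))$.

### 4.5 Discussion of Limitations

First, the schedules require a single propagation path, and positions and clocks accurate to a fraction of a packet duration. We do not count packet headers. In ordinary radio meshes a packet lasts much longer than its flight time, and these schedules are unavailable. Large values of $B$ arise in settings such as underwater acoustics. Even there, our results are asymptotic statements and are not protocol designs.

Second, Theorem 1 makes the limiting optimum easy to approximate, but it does not find the periods of the schedule in polynomial time.

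Finally, not all of our bounds are tight. The constant in Theorem 2 comes from a compactness argument and is not explicit. Theorem 3 does not determine $\lambda(B)$ below the threshold. Theorem 5 leaves the exponent for dense networks between $1/2$ and 1.

## 5. CONCLUSION AND FUTURE WORK

When signals travel at finite speed, the best case for a wireless network depends on how finely its scheduler can divide time. For almost every planar placement, unlimited resolution brings throughput within a factor of 3 of the interference-free value. For random networks with a fixed guard zone and about $k\ge C\log n$ neighbors per node, reaching a constant fraction of that value costs resolution $\exp(\Theta(k^2))$.

Two questions seem most natural. The first is the true exponent in Theorem 5. The second is whether some placement achieves linear transport at polynomial resolution.

## 6. REFERENCES

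[1] Cadambe, V. R., and Jafar, S. A. Interference alignment and degrees of freedom of the K-user interference channel. *IEEE Transactions on Information Theory 54*, 8 (2008).

[2] Chitre, M., Motani, M., and Shahabudeen, S. Throughput of networks with large propagation delays. *IEEE Journal of Oceanic Engineering 37*, 4 (2012).

[3] Cohen, A., Pohoata, C., and Zakharov, D. Lower bounds for incidences. *Inventiones Mathematicae* (2025).

[4] Folland, G. B. *Real Analysis*, 2nd ed. Wiley, 1999.

[5] Grokop, L. H., Tse, D. N. C., and Yates, R. D. Interference alignment for line-of-sight channels. *IEEE Transactions on Information Theory 57*, 9 (2011).

[6] Gupta, P., and Kumar, P. R. The capacity of wireless networks. *IEEE Transactions on Information Theory 46*, 2 (2000).

[7] Hoeffding, W. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association 58* (1963).

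[8] Hunter, Z., Pohoata, C., Verstraëte, J., and Zhang, S. Large point-line matchings and small Nikodym sets. Preprint, 2026 (cited from memory).

[9] Jain, K., Padhye, J., Padmanabhan, V. N., and Qiu, L. Impact of interference on multi-hop wireless network performance. In *ACM MOBICOM* (2003).

[10] Liu, Y., Yang, S., and Li, C. T. Joint scheduling and multiflow maximization in wireless networks. arXiv:2509.14582.

[11] Mathar, R., and Zivkovic, M. How to position n transmitter-receiver pairs in n−1 dimensions such that each can use half of the channel with zero interference from the others. In *IEEE GLOBECOM* (2009).

[12] Nemhauser, G. L., and Trotter, L. E. Properties of vertex packing and independence system polyhedra. *Mathematical Programming 6* (1974).

[13] Niesen, U. Interference alignment in dense wireless networks. arXiv:0912.0868.

[14] Özgür, A., Lévêque, O., and Tse, D. N. C. Hierarchical cooperation achieves optimal capacity scaling in ad hoc networks. *IEEE Transactions on Information Theory 53*, 10 (2007).

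[15] Pohoata, C. The sharp exponent for the minimal distance problem. Preprint, 2026 (cited from memory).

[16] Sárközy, A. On distances near integers, I and II. *Studia Scientiarum Mathematicarum Hungarica 11* (1976).

[17] Yang, S., Ma, J., and Liu, Y. Wireless network scheduling with discrete propagation delays: Theorems and algorithms. arXiv:2107.03083.

## APPENDIX

Throughout, $e(u)=\exp(2\pi iu)$.

## A. PROOF OF THEOREM 1

### A.1 Integer Combinations of Distances

The distances are dependent, but at high frequency their phases behave almost independently. Both Theorem 1 and Theorem 2 rest on the following estimate.

**Lemma 1.** *Place the nodes as in Theorem 1. Let $z$ be a nonzero integer vector indexed by unordered pairs of nodes, and put $F_z=\sum z_{pq}d_{pq}$. For $\theta\ne0$,*

$$|\mathbb E\,e(\theta F_z)|\le C\|z\|_1\,\sigma^{-2}|\theta|^{-1/8}.$$

*Proof.* We may assume that $|\theta|\ge1$ and $z_{12}\ne0$. Put $W=\|z\|_1$ and $\eta=|\theta|^{-1/4}$. Primes denote derivatives with respect to the horizontal coordinate of $x_1$. Then

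$$F_z'=\sum_q z_{1q}\cos\phi_q,$$

where $\phi_q$ is the direction of $x_1-x_q$.

Call a placement *good* if $|F_z'|\ge\eta$ and $d_{1q}\ge\eta$ whenever $z_{1q}\ne0$. Fix all nodes except node 2. The inequality $|F_z'|<\eta$ confines $\cos\phi_2$ to an interval of length at most $2\eta$. It thus confines $\phi_2$ to a set of measure $O(\sqrt\eta)$, and $x_2$ to a set of area $O(\sqrt\eta)$. The distance condition fails with probability at most $W\pi\eta^2/\sigma^2$. So a placement fails to be good with probability $O(W\sigma^{-2}\sqrt\eta)$.

Now fix every coordinate except the horizontal coordinate of $x_1$. Divide its range into $\lceil4W/\eta^2\rceil$ equal segments. Their length $s$ satisfies $\sigma\eta^2/(5W)\le s\le\eta^2/(4W)$.

On a segment containing a good placement, the relevant distances are at least $\eta/2$. Hence $|F_z''|\le2W/\eta$ and $|F_z'|\ge\eta/2$ throughout the segment. Integration by parts bounds the integral of $e(\theta F_z)$ over it by

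$$\frac1{2\pi|\theta|}\left(\frac4\eta+\frac{8Ws}{\eta^3}\right)=O\!\left(\frac1{|\theta|\eta}\right).$$

Dividing by $s$, the average over the segment is $O(W\eta/\sigma)$. The remaining segments contain no good placement, so their total probability is $O(W\sigma^{-2}\sqrt\eta)$. ∎

### A.2 Choosing the Period

The next lemma is a quantitative form of Kronecker's theorem for distances.

**Lemma 2.** *Let $0<\gamma\le1/8$ and $\Theta=2^{C(\gamma)n^2}(\sigma\delta)^{-16}$. With probability at least $1-\delta$, for every real vector $(v_{pq})$ indexed by unordered pairs, there is $\theta\in[\Theta,2\Theta]$ such that each $\theta d_{pq}-v_{pq}$ is within $\gamma$ of an integer.*

*Proof.* Put $m=\binom n2$. Fix a smooth function $\psi\ge0$ on $\mathbb R/\mathbb Z$ with mean 1 and support in $[-\gamma,\gamma]$. Let

$$A=\sum_{j\in\mathbb Z}(1+|j|)|\hat\psi(j)|,\qquad w_z=\prod_{\{p,q\}}|\hat\psi(z_{pq})|,\qquad a_z=\frac1\Theta\int_\Theta^{2\Theta}e(\theta F_z)\,d\theta .$$

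Since $\|z\|_1\le\prod(1+|z_{pq}|)$, we have $\sum_z w_z\|z\|_1\le A^m$.

For $z\neq0$, write $|a_z|^2$ as a double integral and apply Lemma 1 at frequency $\theta-\theta'$. This gives $\mathbb E|a_z|^2=O(\|z\|_1\sigma^{-2}\Theta^{-1/8})$. Therefore

$$\mathbb E\sum_{z\ne0}w_z|a_z|\le CA^m\sigma^{-1}\Theta^{-1/16}\le\delta$$

for a suitable $C(\gamma)$. With probability at least $1-\delta$, the sum is less than 1.

On that event, expand $\prod\psi(\theta d_{pq}-v_{pq})$ in its Fourier series. For every $v$, its average over $[\Theta,2\Theta]$ is at least $1-\sum_{z\ne0}w_z|a_z|>0$. So the product is positive at some $\theta$. ∎

### A.3 The Schedule

Apply Lemma 2 with $\gamma=\epsilon/4$. Given a matching of the nodes, take $v_{pq}=1/2$ on matched pairs and $v_{pq}=0$ on all other pairs. Measure time in periods of length $1/\theta$. Let each matched node transmit to its partner during $[0,1/2-2\gamma)$ in every period.

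At a matched node, its own transmission and all signals from non-partners lie in $[-\gamma,1/2-\gamma)$ modulo 1. Its partner's signal lies in $[1/2-\gamma,1-\gamma)$. Thus (1) holds for any radii. Each direction of each matched pair has usage $(1-\epsilon)/2$, and the resolution is at most $8\Theta$. Directions that are not links are left silent.

For (a), the vector $y_{pq}=U_{pq}+U_{qp}$ is a fractional matching. An extreme fractional matching consists of vertex-disjoint edges of value 1 and odd cycles of value $1/2$. An odd cycle is the union of three matchings, so $2y/3$ is a convex combination of matchings. Time sharing gives each direction usage $(1-\epsilon)y_{pq}/3\ge(1-\epsilon)U_{pq}/3$.

For (b), there are no odd cycles, so $y$ itself is a convex combination of matchings. Each direction receives $(1-\epsilon)y_{pq}/2=(1-\epsilon)U_{pq}$.

For (c), every extreme point of the given polytope has coordinates in $\{0,1/2,1\}$ [12]. A link of value 1 conflicts with no link of positive value and can transmit continuously. The links of value $1/2$ form a matching and use the schedule above. Time sharing completes the proof. ∎

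## B. PROOF OF THEOREM 2

### B.1 The Phase Matrix

Let $A_\theta$ be the $n\times n$ matrix with entries $e(\theta d_{pq})$, and let $\|A_\theta\|$ be its operator norm.

**Lemma 3.** *For each $0<\epsilon\le1$ there are $\theta_0(\epsilon)$ and $c(\epsilon)>0$ such that, for independent uniform nodes, with high probability*

$$\|A_\theta\|\le\epsilon n\qquad\text{whenever }\theta_0(\epsilon)\le|\theta|\le\exp(c(\epsilon)n^2).$$

*Proof.* It suffices to treat $\theta>0$. For a set $S$ of at least four nodes, let $V_\theta(S)$ be the average of

$$e\big(\theta(d_{pq}-d_{qp'}+d_{p'q'}-d_{q'p})\big)$$

over ordered quadruples $(p,q,p',q')$ of distinct nodes of $S$. A cyclic shift of the quadruple conjugates the term, so $V_\theta(S)$ is real.

Write $V_\theta$ for the value on all nodes. Expanding the trace gives

$$\|A_\theta\|^4\le\operatorname{tr}\big((A_\theta A_\theta^*)^2\big)\le n^4|V_\theta|+6n^3.$$

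Put $\eta=\epsilon^4/10$. It suffices to prove $|V_\theta|\le5\eta$. The function $V_\theta$ is 18-Lipschitz in $\theta$, so it suffices to prove $|V_\theta|\le4\eta$ on a grid of spacing $\eta/18$. Below, $C_0$ is absolute and the other constants depend only on $\eta$.

*Step 1: one block.* Let $|S|=b$. Suppose first that the phases $\theta d_{pq}$ are replaced by independent uniform elements of $\mathbb R/\mathbb Z$. The resulting statistic $\tilde V$ has mean zero. Changing one phase changes it by at most $8/\binom b2$. The bounded differences inequality therefore gives

$$\mathbb E\tilde V^m\le(C_0m/b^2)^{m/2}\qquad\text{for even }m.$$

For the true distances, $V_\theta(S)^m$ is an average of terms $e(\theta F_z)$ with $\|z\|_1\le4m$. The terms with $z=0$ contribute exactly $\mathbb E\tilde V^m$. Lemma 1 bounds the others, so

$$\mathbb EV_\theta(S)^m\le(C_0m/b^2)^{m/2}+O(m\theta^{-1/8}).$$

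Take $m$ to be the largest even integer not exceeding $\eta^2b^2/(4C_0)$, and apply Markov's inequality. We obtain constants $b_0,C_1,c_1$ such that

$$\Pr\big(|V_\theta(S)|\ge\eta\big)\le2^{1-m}\le\exp(-c_1b^2)\quad\text{if }b\ge b_0\text{ and }\theta\ge\exp(C_1b^2). \tag{3}$$

*Step 2: many blocks.* The bound (3) is too weak for a union bound over frequencies. We amplify it by Hoeffding's averaging method [7]. Choose $t=\lfloor n/b\rfloor$ disjoint blocks of $b$ nodes uniformly at random. Call a block $S$ *bad* if $|V_\theta(S)|\ge\eta$.

Given the placement, the expected value of $V_\theta(S)$ on each block is $V_\theta$. If $|V_\theta|>4\eta$, the expected fraction of bad blocks is therefore at least $3\eta$. With conditional probability at least $2\eta$, at least $\eta t$ blocks are then bad.

Given the blocks instead, their positions are independent. By (3), at least $\eta t$ of them are bad with probability at most $2^t\exp(-c_1\eta b^2t)$. After increasing $b_0$, we conclude that

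$$\Pr(|V_\theta|>4\eta)\le\eta^{-1}\exp(-c_2bn)\quad\text{if }b_0\le b\le n\text{ and }\theta\ge\exp(C_1b^2).$$

*Step 3: all frequencies.* Use block size $b$ for the grid points between $\exp(C_1b^2)$ and $\exp(C_1(b+1)^2)$. There are $O(\exp(4C_1b^2))$ such points. Put $c_3=\min(1,c_2/(8C_1))$. Summing over $b_0\le b\le c_3n$, the failure probability is

$$O\Big(\sum_{b\ge b_0}\exp(-c_2bn/2)\Big)=o(1).$$

These values of $b$ cover all frequencies from $\exp(C_1b_0^2)$ to $\exp(C_1c_3^2n^2)$. ∎

### B.2 Reduction to Two Squares

Suppose that Theorem 2 fails for some $\rho$ and $\Delta$. Then, for every $c>0$, the probability of a violation does not tend to zero.

Combining this with Lemma 3 and the law of large numbers, we can choose a sequence of placements and periodic schedules, indexed by $j$, with these properties:

- The number of nodes $n$ tends to infinity, and their empirical distribution converges weakly to the uniform distribution.
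- Each schedule has transport greater than $\rho n$.
- If the $j$th schedule has resolution $B$, then $\|A_\theta\|\le\epsilon n$ for each $\epsilon\in\{1,1/2,\dots,1/j\}$ and all $\theta_0(\epsilon)\le|\theta|\le nB$.

To obtain the $j$th member, take $c=\frac12\min_{i\le j}c(1/i)$ and a sufficiently large $n$.

By (2), the total usage is at most $n/2$. Links shorter than $\rho$ thus contribute at most $\rho n/2$ to the transport. The other links have total usage at least $\rho n/3$.

Divide the unit square into a fixed number of squares of diameter at most $\rho\min(\Delta,1/4)$. For some pair $Q,Q'$ of these squares, the links of length at least $\rho$ from $Q$ to $Q'$ have total usage at least $\mu n$. Here $\mu>0$ depends only on $\rho$ and $\Delta$. The guard zone ensures that the interference radius of each such link covers all of $Q'$.

Keep only the packets on these links that start in a suitable time window of length 1. By averaging, we can choose the window so that their total duration $S$ is at least $\mu n$. Shift time so that they all lie in $[0,3]$. Then $S\le3n$.

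Let $f_p$ be the indicator of the times at which $p$ sends a kept packet. Let $g_q$ be the indicator of the times at which $q$ receives one. Then $\sum_p\|f_p\|_2^2=\sum_q\|g_q\|_2^2=S$. Define

$$J(s)=\frac1{n^2}\sum_{p,q}\int f_p(t)\,g_q(t+d_{pq}+s)\,dt.$$

During a kept reception, exactly one kept signal is present at the receiver. Hence

$$J(0)=S/n^2=O(1/n). \tag{4}$$

In the physical model described in Section 3.3, all senders in $Q$ reach a receiver in $Q'$ with comparable power. Only $O(1)$ of them can be present during a successful reception, so $J(0)=O(1/n)$ again. The rest of the proof uses nothing more about interference.

### B.3 Fine Timing Does Not Help

Put $F(\theta)^2=\sum_p|\hat f_p(\theta)|^2$ and $G(\theta)^2=\sum_q|\hat g_q(\theta)|^2$. Taking Fourier transforms gives

$$|\hat J(\theta)|\le n^{-2}\|A_\theta\|F(\theta)G(\theta),\qquad \int FG\le S\le3n.$$

In particular, $\hat J$ is integrable. Since $J$ is continuous, Fourier inversion applies.

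Every packet lasts at least $1/B$, so

$$\|f_p(\cdot+s)-f_p\|_2^2\le2|s|B\|f_p\|_2^2.$$

Average this over $0\le s\le1/(nB)$ and use Plancherel's identity. The average of $|e(\theta s)-1|^2$ is at least 1 when $|\theta|\ge nB$. Therefore

$$\int_{|\theta|\ge nB}F^2\le2S/n. \tag{5}$$

Let $\kappa_L$ be the Fejér kernel, whose transform is $\max(0,1-|\theta|/L)$. Then

$$\Big|\int\kappa_LJ-J(0)\Big|\le\int\min(1,|\theta|/L)\,|\hat J(\theta)|\,d\theta.$$

Fix $\epsilon=1/i$, let $j\ge i$, and split the last integral into three ranges.

- For $|\theta|\le\theta_0(\epsilon)$, the trivial bound $\|A_\theta\|\le n$ gives at most $3\theta_0(\epsilon)/L$.
- For $\theta_0(\epsilon)\le|\theta|\le nB$, the bound $\|A_\theta\|\le\epsilon n$ gives at most $3\epsilon$.
- For $|\theta|\ge nB$, inequality (5) and Cauchy–Schwarz give $O(n^{-1/2})$.

Together with (4), this yields, for every fixed $L$,

$$\limsup_{j\to\infty}\int\kappa_LJ\le3\theta_0(\epsilon)/L+3\epsilon. \tag{6}$$

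### B.4 Coarse Timing Leaves Collisions

For each kept packet $(p,q,I)$, place the measure $dt/n$ on the set

$$\{(x_p,t,x_q,t+d_{pq}):t\in I\}.$$

Let $\nu_j$ be the sum of these measures. Its mass lies in $[\mu,3]$, and it is supported in a fixed compact subset of

$$\Gamma=\{(x,t,x',t'):t'-t=|x-x'|\}.$$

Along a subsequence, $\nu_j$ converges weakly to a nonzero measure $\nu$ on $\Gamma$.

A node handles one packet at a time. Each of the two space-time marginals of $\nu_j$ is therefore at most the empirical distribution of the nodes times $dt$. It follows that the marginals of $\nu$ have compactly supported densities $P(x,t)$ and $R(x',t')$ with values in $[0,1]$. Put

$$J_\infty(s)=\iiint P(x,t)\,R(x',t+|x-x'|+s)\,dx\,dx'\,dt.$$

This function is bounded. It is continuous because translation is continuous in $L^1$.

The quantity $\int\kappa_LJ$ is the integral of the bounded continuous function $\kappa_L(t'-t-|x-x'|)$ against the product of the marginals of $\nu_j$. It therefore converges to $\int\kappa_LJ_\infty$. Letting $L\to\infty$ and then $\epsilon\to0$ in (6) gives $J_\infty(0)=0$.

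We now show that $J_\infty(0)>0$, by an argument in the style of Steinhaus's theorem. The marginals of $\nu$ are absolutely continuous. By the Lebesgue differentiation theorem [4], for $\nu$-almost every $(x_0,t_0,x_0',t_0')$, the point $(x_0,t_0)$ is a Lebesgue point of $P$ with positive value, and $(x_0',t_0')$ is a Lebesgue point of $R$ with positive value. Fix such a point of $\Gamma$.

Choose $x$, $x'$ and $t$ independently and uniformly within distance $h$ of $x_0$, $x_0'$ and $t_0$. Put $t'=t+|x-x'|$. The random points $(x,t)$ and $(x',t')$ lie within $O(h)$ of the respective Lebesgue points, and each has density $O(h^{-3})$.

As $h\to0$, both $P(x,t)$ and $R(x',t')$ thus converge in probability to positive numbers. For small $h$, their product has positive expectation. Hence $J_\infty(0)>0$, a contradiction. ∎

## C. PROOF OF THEOREM 3

With high probability, the source–destination distances sum to at least $n/4$. A common rate $\lambda$ then requires transport at least $\lambda n/4$.

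**(a)** Constraints (2) limit the total usage to $n/2$, and hence the transport to $nr/2$. So $\lambda\le2r$.

**(b)** Divide the unit square into $s^2$ equal squares, where $s=\lceil3/r\rceil$. A *domino* is a pair of squares sharing a side. Any two nodes in a domino are joined by links. By the Chernoff bound, with high probability every square holds $\Theta(k)$ nodes.

Condition on the assignment of nodes to squares. Apply Theorem 1(a) to each domino, with $\epsilon=1/4$, $\sigma=1/s$ and $\delta=n^{-2}$. There are $O(n)$ dominoes. With high probability, each can therefore support, in isolation, any usage vector with load at most $1/4$ per node. The resolution is $2^{O(k^2)}n^{O(1)}=2^{O(k^2)}$.

Route each connection along its source's row of squares and then along its destination's column. In each intermediate square, divide the flow evenly among the nodes. If source and destination share a square, use the direct link and assign it to a domino containing that square.

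Each square is visited by $O(sk)$ connections, so each node has load $O(\lambda s)$. Color the dominoes with $O(1)$ colors so that dominoes of the same color are more than $(1+\Delta)r$ apart. Dominoes of one color do not interfere and can run their schedules together for a long time. Time sharing among the colors supports $\lambda=\Omega(1/s)=\Omega(r)$.

**(c)** Put $w=\min(1,2r)$. Consider the square *windows* of side $w$ inside the unit square whose lower-left coordinates are multiples of $w/2$ or equal to $1-w$. There are $O(w^{-2})$ windows, and every link lies in one. With high probability each holds $\Theta(k)$ nodes.

Fix $\rho'>0$. Condition on the set of nodes in a window, and rescale space and time by $1/w$. These nodes become independent uniform points of the unit square, and packets do not become shorter.

Since $k\to\infty$, Theorem 2 gives $c'>0$ with the following property. Each window fails only with probability $o(1)$ to limit its internal transport to $O(\rho'kw)$, for all $B\le\exp(c'k^2)$. By Markov's inequality, with high probability only an $o(1)$ fraction of the windows fail. A failing window still has internal transport $O(kw)$, by (2).

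The total transport is therefore $O((\rho'+o(1))k/w)=O((\rho'+o(1))nr)$. Taking $\rho'$ to be a sufficiently small multiple of $\rho$ gives $\lambda(B)\le\rho r$. ∎

## D. PROOF OF THEOREM 4

Take $D=\lceil C\log n\rceil\ge10$. A random choice gives vectors $a_1,\dots,a_n\in\{-1,1\}^D$ with $|\langle a_i,a_j\rangle|\le D/10$ for $i\ne j$. Put $m=2D$, $M=m^{D+1}$, and

$$y_i=\sum_{l=1}^Da_{il}m^l,\qquad z_j=\sum_{l=1}^Da_{jl}m^{D-l}.$$

Then

$$\frac{y_iz_j}M=\sum_{l,l'}a_{il}a_{jl'}m^{l-l'-1}.$$

The terms with $l>l'$ are integers. Those with $l=l'$ sum to $\langle a_i,a_j\rangle/m$. Those with $l<l'$ have total absolute value at most $2D/m^2\le1/20$. Modulo 1, the number $y_iz_j/M$ is thus within $1/20$ of $1/2$ if $i=j$, and within $1/10$ of 0 otherwise.

Put $L=M^2$ and $T=1/M$. Place sender $i$ at $(0,y_i)$ and receiver $j$ at $(L,z_j)$. Since $|y_i-z_j|\le M$, their distance is

$$L+\frac{y_i^2}{2L}+\frac{z_j^2}{2L}-T\,\frac{y_iz_j}M-E_{ij},\qquad 0\le E_{ij}\le\frac{M^4}{8L^3}\le\frac T{100}.$$

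Let sender $i$ transmit during $-y_i^2/(2L)+[0,T/4)$ modulo $T$. At receiver $j$, the desired packet and any other packet begin at times whose distance modulo $T$ is at least

$$T\left(\tfrac12-\tfrac1{20}-\tfrac1{10}-\tfrac1{100}\right)>T/4.$$

So there are no collisions. Scale space and time by $1/L$ and translate the nodes into the unit square. Every link has length at least 1, and the resolution is $4M^3=n^{O(\log\log n)}$. ∎

## E. PROOF OF THEOREM 5

### E.1 A Collision-Free Pattern

We identify the plane with $\mathbb C$.

**Lemma 4.** *For every $\epsilon>0$ and all sufficiently large $B$, there are $\Omega(B^{3/2-\epsilon})$ pairs $(s_a,t_a)$, with $|s_a|\le1.1$ and $|t_a|\le1/4$, such that*

$$\big|\,t_b+|s_a+1-s_b|-(t_a+1)\,\big|\ge70/B\qquad\text{for all }a\ne b.$$

Here packet $a$ leaves $s_a$ at time $t_a$ and reaches $s_a+1$ at time $t_a+1$. The inequality separates its arrival from that of every other packet.

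*Proof.* Fix a totally real number field $K\subset\mathbb R$ of degree $g\ge\max(2,1/\epsilon)$. For example, take $\mathbb Q(\cos(2\pi/p))$ for a large prime $p$. Constants may depend on $K$.

Let $Y$ consist of the algebraic integers of $K$ whose conjugates all have absolute value at most $H$. Let $Z$ consist of those with trace zero whose conjugates all have absolute value at most $H^2$. These sets are cut from lattices of ranks $g$ and $g-1$. For large $H$, therefore, $|Z||Y|=\Omega(H^{3g-2})$.

For distinct pairs $(u_a,y_a),(u_b,y_b)\in Z\times Y$, put

$$w=u_a-u_b+(y_a-y_b)^2.$$

If $y_a\ne y_b$, then $w$ has positive trace. If $y_a=y_b$, then $w=u_a-u_b\ne0$. So $w$ is a nonzero algebraic integer, and its norm has absolute value at least 1. Its conjugates are bounded by $6H^2$, which gives $|w|\ge(6H^2)^{1-g}$.

Define

$$s_a=\frac{u_a}{4H^2}+i\,\frac{y_a}H,\qquad t_a=-\frac{u_a}{4H^2}.$$

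Write $h=(u_a-u_b)/(4H^2)$ and $d=|s_a+1-s_b|$. Then $t_a+1-t_b=1-h$, and

$$d^2-(1-h)^2=4h+\frac{(y_a-y_b)^2}{H^2}=\frac w{H^2}.$$

Since $|h|\le1/2$ and $d\le5/2$, we obtain

$$|d-(1-h)|\ge\frac{|w|}{4H^2}\ge\frac{6^{1-g}}4H^{-2g}.$$

Choose $H$ so that the right side equals $70/B$. The number of pairs is then $\Omega(B^{3/2-1/g})$. ∎

### E.2 Lower Bound

We may assume that $B$ is large. For bounded $B$, it suffices to reduce $c$ and serve one link at a time.

Choose $\alpha$ uniformly from the annulus $1/10\le|\alpha|\le2$. Independently, choose $\beta$ uniformly from the disk $|\beta|\le5$. Give packet $a$ the ideal sender position $\alpha s_a+\beta$, the ideal receiver position $\alpha(s_a+1)+\beta$, and the start time $|\alpha|t_a$. The separation in Lemma 4 becomes at least $7/B$.

Discard every packet with an endpoint outside the unit square. Replace each remaining endpoint by any node in the same cell. Each distance changes by at most $2\sqrt2/B$, so arrivals remain separated by at least $(7-4\sqrt2)/B>1/B$. Packets of duration $1/B$ therefore satisfy (1). All signals have cleared within 5 time units of the first start, so we can repeat the pattern with period 5.

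Call two cells *far* if their distance is at least $1/10$. For each $a$, the map from $(\alpha,\beta)$ to the two ideal endpoints preserves volume. The endpoints thus fall in any given ordered pair of far cells with probability $\Omega(B^{-4})$.

Time sharing over $(\alpha,\beta)$ gives every ordered pair of far cells total usage

$$\Omega\big(B^{3/2-\epsilon}\cdot B^{-1}\cdot B^{-4}\big)=\Omega(B^{-7/2-\epsilon}).$$

The choice of nodes within the cells was free for each packet. This usage can therefore be divided arbitrarily among the links between the two cells.

We finish with Valiant's two-hop routing. For each connection, at least half of the cells are far from both its source cell and its destination cell. Divide the connection evenly among these cells, using one relay in each. If every cell originates and terminates at most $\Lambda$, each ordered pair of cells carries at most $4\Lambda/B^2$. This is feasible for $\Lambda=cB^{-3/2-\epsilon}$, which proves (a).

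### E.3 Upper Bound

Assume that packet durations lie in $[1/B,2/B]$, and put $\tau=1/(20B)$. First consider the links with length in $[\ell,2\ell)$, where $\ell\ge\tau$.

Choose $O(\sqrt{\ell/\tau})$ unit vectors so that every direction is within angle $\sqrt{\tau/\ell}$ of one of them. Classify a packet with sender position $x$ and start time $t$ by:

1. a chosen unit vector $v$ within this angle of the link's direction;
2. the coordinate of $x$ perpendicular to $v$, in bins of width $\sqrt{\tau\ell}$;
3. the number $t-\langle x,v\rangle$, in bins of width $\tau$.

Suppose that two packets have the same class. Let $x'$ be the receiver of the one whose sender has the larger value of $\langle x,v\rangle$. From either sender, the displacement to $x'$ has component at least $\ell/2$ along $v$ and at most $3\sqrt{\tau\ell}$ across it. Each distance therefore exceeds its component along $v$ by at most $9\tau$.

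The two packets then begin to arrive at $x'$ within $10\tau<1/B$ of each other, contradicting (1). So each class holds at most one packet.

Over a long period there are

$$O\Big(\sqrt{\ell/\tau}\cdot\frac1{\sqrt{\tau\ell}}\cdot\frac1\tau\Big)=O(B^2)$$

classes per unit time. These links thus have total usage $O(B)$ and transport $O(\ell B)$. Summing over $\ell=\tau,2\tau,4\tau,\dots$ up to $\sqrt2$ gives $O(B)$.

Finally, consider the links shorter than $\tau$. Two packets collide if their senders lie in the same $\tau\times\tau$ square and their start times differ by at most $\tau$. These links therefore have total usage $O(B^2)$ and transport $O(\tau B^2)=O(B)$. This proves (b). ∎
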